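# Sharp Limits on the Transient Performance of Adaptive Control with Linearly Modified Reference Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the transient performance of a model reference adaptive controller can be improved by feeding a linearly filtered system error into its reference system. We treat single-input systems with nondegenerate matched uncertainty, the gradient update law, and a basis function that vanishes at the origin. The linearized adaptation loop must keep a phase margin $\phi\in(0,\pi/2)$ and a time-delay margin $\tau$ at every constant command in the unit ball. As $\tau\to0$, the least worst-case distance between the delay-free nonlinear closed-loop system and the ideal reference system has exact order $\tau^{1-\phi/\pi}$. The lower bound holds for every finite-dimensional linear time-invariant filter, and an explicit bank of low-pass filters attains it. The frequency-limited architecture of Yucelen, De La Torre, and Johnson attains order $\tau^{1/2}$, and no filter with a fixed number of states has a better exponent. To come within a constant factor of the optimum, $\pi^{-2}\ell\ln\ell-O(\ell)$ states are necessary and sufficient, where $\ell=\ln(1/\tau)$. The bounds on the exponents persist when the margins are measured at the plant input, where $1-\phi/\pi$ is attained under an additional sensitivity condition.

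## 1 Introduction

A model reference adaptive controller compares an uncertain dynamical system with a reference system and uses their difference, the system error, to update its weights. A high learning rate keeps this error small at all times, but it also makes the loop oscillatory and intolerant of delay. The practical question is therefore how small the transient error can be made while prescribed stability margins are kept.

One response is to feed the system error back into the reference system. The author in [2] does so through a constant gain. The authors in [3] bound the resulting peaking and oscillations, and the authors in [4] show that this gain improves tolerance of delay. Our starting point is the work of Yucelen, De La Torre, and Johnson [1], who feed back only the high-frequency content of the error. They prove a transient bound of order $\gamma^{-1/2}(1+\kappa^{1/2})$, where $\gamma$ is the learning rate and $\kappa$ is the feedback gain. They also show, through Bode plots of a scalar example, that their filter helps to reconcile disturbance rejection with a time-delay margin.

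Delay margins of other adaptive controllers are estimated in [5]–[7]. Recently, the authors in [8] gave examples attaining the order $\gamma^{-1/2}$ of their disturbance bound for a projection-based scheme. Each of these results concerns a particular architecture. We know of no lower bound that covers all linear modifications of the reference system.

This paper gives such a bound, together with a design that attains it. We consider single-input systems whose basis function has no bias term and whose uncertainty affects the linearized command response. We require a phase margin $\phi\in(0,\pi/2)$ and a time-delay margin $\tau$ of the linearized adaptation loop at all trim points. The best tuning of [1] then has worst-case error of order $\tau^{1/2}$, whereas the best linear filter has error of order $\tau^{1-\phi/\pi}$. For a $45^\circ$ phase margin, the exponent can thus be raised from $1/2$ to $3/4$ and no further. We also determine how many filter states this takes.

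The limit arises because the gain of the adaptation loop is proportional to the squared norm of the basis function. Large commands limit the bandwidth, intermediate commands limit the phase lag below that bandwidth, and the resulting loop gain is too low for small commands.

Several tools are borrowed. The gain–phase relation and the constant-phase loop are due to Bode [9], and the treatment of margins as omitted values of an analytic function follows [10]. Our count of filter states uses Newman's integral inequality from rational approximation [11]. The geometric pole–zero pattern is that of Oustaloup *et al.* [12], and fractional-order elements were used in model reference adaptive control in [13]. Our contribution is the pair of matching bounds on the nonlinear transient error, including their dependence on the filter order.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_{\mathcal L_\infty}\triangleq\sup_{t\ge0}\|f(t)\|$, and $\|f\|_{2,t}$ for the $\mathcal L_2$ norm on $[0,t]$. The imaginary unit is $j$, and $\sigma'$ is the Jacobian of $\sigma$. The degree of a rational function is the larger of the degrees of its coprime numerator and denominator.

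Throughout, $\phi\in(0,\pi/2)$ is fixed, $0<\tau\le\mathrm e^{-1}$, and
$$\theta\triangleq\pi/2-\phi,\qquad \Omega\triangleq1/\tau,\qquad \ell\triangleq\ln\Omega .$$
The letter $C$ denotes positive constants that depend only on $\phi$ and on the plant data of Section 3, unless a subscript letter indicates a further dependence. They do not depend on $\tau$ or on the design. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$.

## 3 Preliminaries

We start from the single-input case of the augmented system in [1],
$$\dot x=Ax+B\Lambda u+BW_{\rm p}^{\rm T}\sigma_{\rm p}(x)+B_{\rm r}c,\qquad x(0)=x_0. \tag{1}$$
Here $x(t)\in\mathbb R^n$ is measured, $u(t)\in\mathbb R$, $B\neq0$, and $c$ is the command. The unknown pair $(\Lambda,W_{\rm p})$ belongs to a compact set $\mathcal U$ on which $\Lambda>0$ and which contains the nominal pair $(1,0)$.

Fix $K$ such that $A_{\rm r}\triangleq A-BK$ is Hurwitz. With $\sigma(x)\triangleq[\sigma_{\rm p}^{\rm T}(x),x^{\rm T}]^{\rm T}$ and $W\triangleq[\Lambda^{-1}W_{\rm p}^{\rm T},(\Lambda^{-1}-1)K]^{\rm T}$, (1) becomes
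$$\dot x=A_{\rm r}x+B_{\rm r}c+Bv,\qquad v\triangleq\Lambda\bigl[u+Kx+W^{\rm T}\sigma(x)\bigr]. \tag{2}$$
A *trim point* is a state $\bar x=-A_{\rm r}^{-1}B_{\rm r}c$ with $c$ constant and $\|c\|\le1$.

*Assumption 3.1.* The basis function $\sigma$ is locally Lipschitz, is differentiable at every trim point, and satisfies $\sigma(0)=0$. For some pair in $\mathcal U$, the transfer function $W^{\rm T}\sigma'(0)(sI-A_{\rm r})^{-1}B_{\rm r}$ is not identically zero.

This assumption is in force throughout. The control and update laws are
$$u=-Kx-\hat W^{\rm T}\sigma(x),\qquad \dot{\hat W}=\sigma(x)y,\qquad y\triangleq\gamma B^{\rm T}Pe,\qquad \hat W(0)=0, \tag{3}$$
where $\gamma>0$, $P$ is positive definite, and $e\triangleq x-x_{\rm r}$. The reference system is
$$\dot x_{\rm r}=A_{\rm r}x_{\rm r}+B_{\rm r}c+\mathcal Ke,\qquad x_{\rm r}(0)=x_0. \tag{4}$$
The *mismatch filter* $\mathcal K$ is any proper linear time-invariant system with $n$ inputs, $n$ outputs, at most $k$ states, and zero initial state. It need not be stable or passive. We call $(\gamma,P,\mathcal K)$ a *design of order $k$*.

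Standard model reference adaptive control has $\mathcal K=0$, and a constant $\mathcal K$ gives the reference systems of [2]–[4]. The architecture of [1] has order $n$, with
$$\mathcal K(s)=\kappa\bigl[I-\eta\bigl((s+\eta)I-A_{\rm r}\bigr)^{-1}\bigr].$$

Let $\tilde W\triangleq\hat W-W$, so that $v=-\Lambda\tilde W^{\rm T}\sigma(x)$ under (3). Since $\dot e=A_{\rm r}e-\mathcal Ke+Bv$, the transfer functions from $v$ to $y$ and to its integral are
$$G(s)=\gamma B^{\rm T}P\bigl(sI-A_{\rm r}+\mathcal K(s)\bigr)^{-1}B,\qquad L(s)\triangleq G(s)/s. \tag{5}$$
The function $L$ vanishes at infinity and has degree at most $k+n+1$.

Let $x_{\rm r_i}$ be the ideal reference state, that is, the solution of (4) with $\mathcal K=0$. Then $z\triangleq x-x_{\rm r_i}$ satisfies
$$\dot z=A_{\rm r}z+Bv,\qquad z(0)=0. \tag{6}$$
The *worst-case error* $E$ of a design is the supremum of $\|z\|_{\mathcal L_\infty}$ over $\mathcal U$, over $\|x_0\|\le1$, and over piecewise continuous commands with $\|c\|_{\mathcal L_\infty}\le1$. We set $E=\infty$ if one of these solutions escapes in finite time.

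Next, we linearize at a trim point with $\hat W=W$. This gives $v=-\Lambda\sigma^{\rm T}(\bar x)\tilde W$ and $\dot{\tilde W}=\sigma(\bar x)y$. Hence the adaptation loop has loop transfer function $aL(s)$, where $a\triangleq\Lambda\|\sigma(\bar x)\|^2$. As the trim point and the uncertainty vary, $a$ fills an interval $[0,\bar a]$. Here $\bar a>0$, because $\sigma$ contains $x$ and $B_{\rm r}\ne0$.

*Definition 3.1.* A loop transfer function $H$ *has margins* $(\phi,\tau)$ if $1+\Delta(s)H(s)$ has no zero in $\operatorname{Re}s>0$ whenever $\Delta=\mathrm e^{j\psi}$ with $|\psi|\le\phi$, or $\Delta=\mathrm e^{-hs}$ with $0\le h\le\tau$. A design is *admissible* if $aL$ has margins $(\phi,\tau)$ for every $a\in[0,\bar a]$. We write $\mathcal E_k(\tau)$ for the infimum of $E$ over admissible designs of order $k$, and $\mathcal E_\infty(\tau)\triangleq\inf_k\mathcal E_k(\tau)$.

*Remark 3.1.* For the scalar data in [1, Remark 4.3], $L$ is the loop transfer function plotted there. The margins in Definition 3.1 belong to linearized loops, while $E$ belongs to the nonlinear system without perturbation. We make no claim about global stability under delay. Our lower bounds do not cover a basis with a bias term, or architectures that change (3), such as the filtered control law of [14].

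The results are expressed through two increasing functions of $\nu\ge0$,
$$\alpha_+(\nu)\triangleq\frac2\pi\arctan\Bigl(\tan\theta\,\tanh\frac{\pi^2\nu}{2}\Bigr),\qquad 
\alpha_-(\nu)\triangleq\frac{2\theta}{\pi}\,\frac{1-\mathrm e^{-\pi^2\nu}}{1+3\mathrm e^{-\pi^2\nu}}. \tag{7}$$
Both vanish at zero and tend to $2\theta/\pi$ at infinity.

## 4 Limits on the Adaptation Loop Gain

This section bounds the loop gain of an admissible design. The first lemma refines Bode's gain–phase bound for functions of a given degree. Let $\Sigma\triangleq\{\zeta\in\mathbb C\setminus\{0\}:|\arg\zeta|<\pi-\phi\}$.

*Lemma 4.1.* Let $M$ be a rational function of degree at most $d$, with complex coefficients, that maps the closed right half-plane, including infinity, into $\Sigma$. Then
$$\ln\left|\frac{M(1)}{M(\Omega)}\right|\le\ell\bigl(1+\alpha_+(d/\ell)\bigr). \tag{8}$$

*Proof.* The function $\ln M$ is analytic on the closed half-plane and at infinity. The Schwarz integral formula gives
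$$\ln\left|\frac{M(1)}{M(\Omega)}\right|=-\frac1\pi\int_{-\infty}^\infty\arg M(j\omega)\Bigl[\frac{\omega}{1+\omega^2}-\frac{\omega}{\Omega^2+\omega^2}\Bigr]d\omega. \tag{9}$$
On $(0,\infty)$, the bracket divided by $\ell$ is the density of a probability measure $\mu$. This density is at most $1/(\ell\omega)$. For $\omega>0$, define
$$\vartheta_\pm(\omega)\triangleq\mp\arg M(\pm j\omega)-\frac\pi2,\qquad \vartheta\triangleq\max\Bigl\{0,\frac{\vartheta_++\vartheta_-}{2}\Bigr\}.$$
Then $\vartheta_\pm<\theta$, and (9) yields
$$\ln\left|\frac{M(1)}{M(\Omega)}\right|\le\ell\Bigl(1+\frac2\pi\bar\vartheta\Bigr),\qquad\bar\vartheta\triangleq\int\vartheta\,d\mu. \tag{10}$$
We may assume that $\vartheta$ is not identically zero.

To bound $\bar\vartheta$, introduce
$$Q(\omega)\triangleq\frac{\operatorname{Im}\bigl(\mathrm e^{j\phi}M(j\omega)\bigr)}{\operatorname{Im}\bigl(\mathrm e^{-j\phi}M(j\omega)\bigr)},\qquad 
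\Phi(t)\triangleq\ln\frac{\cos(\phi-t)}{\cos(\phi+t)},\quad|t|<\theta .$$
Clearing the denominator of $M$ shows that $Q$ is a quotient of real polynomials of degree at most $2d$. Wherever $\vartheta>0$, both $\vartheta_\pm$ lie in $(-\theta,\theta)$, and substitution gives
$$Q(\omega)=\mathrm e^{\Phi(\vartheta_+)},\qquad Q(-\omega)=\mathrm e^{-\Phi(\vartheta_-)}.$$
In particular, neither polynomial vanishes identically.

The derivative $\Phi'(t)=2\sin2\phi/(\cos2\phi+\cos2t)$ is positive, even, and increasing in $|t|$. For $\vartheta>0$, the sum $\Phi(\vartheta+t)+\Phi(\vartheta-t)$ is therefore nondecreasing in $t\ge0$. Since $\Phi(0)=0$, it follows that
$$2\Phi(\vartheta(\omega))\le\Bigl|\ln\bigl|Q(\omega)/Q(-\omega)\bigr|\Bigr|\quad\text{for almost every }\omega>0. \tag{11}$$

We now use the inequality underlying Newman's lower bound [11],
$$\int_0^\infty\left|\ln\Bigl|\frac{\omega+\zeta}{\omega-\zeta}\Bigr|\right|\frac{d\omega}\omega\le\frac{\pi^2}2,\qquad\zeta\in\mathbb C. \tag{12}$$
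It holds because replacing $\zeta$ by $|\zeta|$ does not decrease the integrand, and for $\zeta>0$ the integral equals $4\sum_{i\ge0}(2i+1)^{-2}$.

Factor the two polynomials in $Q$ and apply (12) to each of their at most $4d$ roots. Together with (11), this gives $\int\Phi(\vartheta)\,d\mu\le\pi^2d/\ell$. Since $\Phi$ is convex on $[0,\theta)$, Jensen's inequality gives $\Phi(\bar\vartheta)\le\pi^2d/\ell$. Finally, $\Phi(t)=2\operatorname{artanh}(\tan\phi\tan t)$, so that $\frac2\pi\bar\vartheta\le\alpha_+(d/\ell)$. Now (8) follows from (10). $\square$

*Lemma 4.2.* For an admissible design of order $k$, the function $L$ has no pole in $\operatorname{Re}s>0$, and
$$\sup_{\omega\in\mathbb R}|L(2+j\omega)|\le C\,\Omega^{\,1+\alpha_+((k+n+1)/\ell)}. \tag{13}$$

*Proof.* Let $M\triangleq1+\bar aL$. Suppose that $M(s)=-r\mathrm e^{j\psi}$ for some $\operatorname{Re}s>0$, $r\ge0$, and $|\psi|\le\phi$. Then $-\bar aL(s)=1+r\mathrm e^{j\psi}$ has modulus at least one and argument in $[-\phi,\phi]$. A suitable $a\le\bar a$ and phase shift $\Delta$ give $1+\Delta aL(s)=0$, contrary to admissibility. Near a pole, $M$ would take every sufficiently large value, so poles are excluded as well. Thus $M$ maps the open right half-plane into $\Sigma$.

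Next, let $s=\Omega+1+j\omega$ with $|\omega|\ge2\pi\Omega$. As $h$ runs through $[0,\tau]$, the factor $\mathrm e^{-hs}$ takes every argument and has modulus at least $\mathrm e^{-2}$. If $\bar a|L(s)|\ge\mathrm e^2$, suitable $h$ and $a$ would give $1+\mathrm e^{-hs}aL(s)=0$. Hence $|M(s)|\le1+\mathrm e^2$.

The harmonic function $\arg M$ is bounded by $\pi$ on each disc of radius $\Omega$ centered on the line $\operatorname{Re}s=\Omega+1$. The interior gradient estimate gives $|M'/M|\le2\pi/\Omega$ on this line. Integration across the remaining segment shows that $|M|\le C$ on the whole line.

For each $\omega_0\in\mathbb R$, we can apply Lemma 4.1 to $s\mapsto M(s+1+j\omega_0)$, which has degree at most $k+n+1$ and equals one at infinity. This proves (13). $\square$

## 5 A Lower Bound on the Transient Error

We now return to the nonlinear system. The next lemma shows that the weights hardly move during the first unit of time after a small step command.

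*Lemma 5.1.* Let $b>0$ and $N\ge1$. If $L$ has no pole in $\operatorname{Re}s\ge b$ and $|L|\le N$ on $\operatorname{Re}s=b$, then $E\ge C_b^{-1}N^{-1/2}$.

*Proof.* Fix the pair in Assumption 3.1 and a unit vector $c^\circ$ on which the transfer function in that assumption is not identically zero. Let $x^\circ$ be the ideal response from rest to the constant command $c^\circ$. The function
$$q(t)\triangleq\Lambda\int_0^tW^{\rm T}\sigma'(0)x^\circ(t')\,dt'$$
is real analytic and not identically zero. Choose $t_0\in(0,1]$ with $q(t_0)\ne0$.

Let $\epsilon\in(0,1)$ and $\rho\triangleq(\epsilon/N)^{1/2}$, and suppose that $E\le\epsilon\rho$. Apply the command $\rho c^\circ$ with $x_0=0$. Then $x=\rho x^\circ+z$ with $\|z\|_{\mathcal L_\infty}\le\epsilon\rho$, and hence $\|\sigma(x)\|\le C\rho$. By (2) and the Lipschitz property of $\sigma$,
$$|v|+\Bigl\|\frac d{dt}\sigma(x)\Bigr\|\le C\rho\bigl(1+\|\hat W\|\bigr)\quad\text{almost everywhere}.$$

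Put $w(t)\triangleq\|\hat W\|_{2,t}$ and $Y(t)\triangleq\int_0^ty$. The signal $\mathrm e^{-bt}Y$ is the response of the stable transfer function $L(s+b)$ to $\mathrm e^{-bt}v$. Causality and Parseval's identity give, for $t\le1$,
$$\|Y\|_{2,t}\le\mathrm e^bN\|v\|_{2,t}\le C_bN\rho\bigl(1+w(t)\bigr).$$
Integrating the update law by parts yields
$$\hat W(t)=\sigma(x(t))Y(t)-\int_0^tY(t')\frac d{dt'}\sigma(x(t'))\,dt'.$$
The first term has $\mathcal L_2$ norm at most $C_bN\rho^2(1+w)$. By the Cauchy–Schwarz inequality, the second is bounded pointwise by $C_bN\rho^2(1+w)^2$. Therefore $w\le C_b\epsilon(1+w)^2$ on $[0,1]$. If $4C_b\epsilon<1$, the continuous function $w$, which starts at zero, cannot reach one. It follows that $w(1)\le4C_b\epsilon$.

Now use $v=\Lambda(W-\hat W)^{\rm T}\sigma(x)$, the differentiability of $\sigma$ at zero, and $\rho\le\epsilon^{1/2}$ to obtain
$$\rho^{-1}\int_0^{t_0}v\,dt=q(t_0)+o(1)\quad\text{as }\epsilon\to0,$$
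uniformly in the design and in $N$. On the other hand, (6) gives $B\int_0^{t_0}v=z(t_0)-A_{\rm r}\int_0^{t_0}z$, so the left side of the last display has modulus at most $C\epsilon$. This is a contradiction for a sufficiently small $\epsilon$ that depends only on $b$ and the plant data. For that $\epsilon$, we have $E>\epsilon^{3/2}N^{-1/2}$. $\square$

*Theorem 5.1.* Under Assumption 3.1, every admissible design (3), (4) of order $k\ge0$ satisfies
$$E\ \ge\ C^{-1}\tau^{\frac12\left(1+\alpha_+((k+n+1)/\ell)\right)}\ \ge\ C^{-1}\tau^{1-\phi/\pi}. \tag{14}$$

*Proof.* Apply Lemma 5.1 with $b=2$ and with $N$ equal to the right side of (13), taking $C\ge1$ there. The second inequality follows from $\alpha_+\le2\theta/\pi$. $\square$

*Remark 5.1.* The proof uses one fixed uncertain system and a step command from rest. Only the amplitude of the step depends on $\tau$ and $k$. No disturbance, noise, or initial mismatch is involved.

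## 6 Attaining the Bound with a Bank of Low-Pass Filters

Formula (9) suggests keeping the phase lag of $G$ just below $\theta$ between the frequencies $1$ and $\Omega$. For $k\ge1$, let
$$\delta\triangleq\ell/k,\qquad\alpha\triangleq\alpha_-(k/\ell)\in(0,1),\qquad g\triangleq\frac{\phi^2\Omega}{12\bar a},\qquad\lambda_k\triangleq\frac{2\Omega}\alpha .$$
For $0\le i<k$, let $\lambda_i\triangleq\mathrm e^{i\delta}$ and $\eta_i\triangleq\mathrm e^{(i+\alpha)\delta}$. The transfer function that we shall realize is
$$G(s)=\frac g{1+s/\lambda_k}\prod_{i=0}^{k-1}\frac{s+\eta_i}{s+\lambda_i}. \tag{15}$$
Its poles and zeros interlace. Hence it has expansions
$$G(s)=\sum_{i=0}^k\frac{g_i}{s+\lambda_i},\qquad\frac{g\lambda_k}{G(s)}=s+\kappa-\sum_{i=0}^{k-1}\frac{\kappa_i\eta_i}{s+\eta_i}, \tag{16}$$
with positive $g_i$, $\kappa$, and $\kappa_i$. Choose $P=I$, $\gamma=g\lambda_k/\|B\|^2$, and
$$\mathcal Ke=(A_{\rm r}+\kappa I)e-B\sum_{i=0}^{k-1}\kappa_ie_{{\rm L},i},\qquad
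\dot e_{{\rm L},i}=\eta_i\Bigl(\frac{B^{\rm T}e}{\|B\|^2}-e_{{\rm L},i}\Bigr). \tag{17}$$
This filter has $k$ scalar states. It gives $\dot e=-\kappa e+B(v+\sum_i\kappa_ie_{{\rm L},i})$, so $e$ remains a multiple of $B$. By (16), the transfer function from $v$ to $y$ is (15).

*Theorem 6.1.* For the system (1), the design (17) is admissible and satisfies
$$E\le C\,\tau^{\frac12\left(1+\alpha_-(k/\ell)\right)}. \tag{18}$$
Moreover, for bounded commands, all closed-loop signals are bounded and $x(t)-x_{\rm r_i}(t)\to0$.

*Proof.* We first estimate the phase. For $\omega>0$ and $i\in\mathbb Z$, let
$$J_i(\omega)\triangleq\frac12\int_{i\delta}^{(i+\alpha)\delta}\operatorname{sech}(\ln\omega-t)\,dt .$$
The phase lag of (15) is
$$\vartheta(\omega)\triangleq-\arg G(j\omega)=\arctan(\omega/\lambda_k)+\sum_{i=0}^{k-1}J_i(\omega).$$
For $\omega\le\Omega$, the inequality $\operatorname{sech}t\ge\mathrm e^{-|t|}$ gives
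$$\sum_{i\ge k}J_i\ge\frac\omega{2\Omega}\,\frac{1-\mathrm e^{-\alpha\delta}}{1-\mathrm e^{-\delta}}\ge\frac{\alpha\omega}{2\Omega}=\frac\omega{\lambda_k}.$$
With $r\triangleq\mathrm e^{-\pi^2/\delta}$, Poisson summation gives
$$\sum_{i\in\mathbb Z}\operatorname{sech}(t+i\delta)=\frac\pi\delta\sum_{m\in\mathbb Z}\operatorname{sech}\Bigl(\frac{\pi^2m}\delta\Bigr)\mathrm e^{2\pi jmt/\delta}\le\frac\pi\delta\,\frac{1+3r}{1-r}.$$
By the choice of $\alpha$, this implies $\sum_{i\in\mathbb Z}J_i\le\theta$. Consequently,
$$0<\vartheta(\omega)\le\sum_{i\ge0}J_i\le\theta-\sum_{i<0}J_i<\theta,\qquad0<\omega\le\Omega. \tag{19}$$

The modulus $|G(j\omega)|$ decreases with $\omega$. Since $\eta_i\le\mathrm e^{(i+1)\delta}$, telescoping shows that it is at most $g(\omega^2+\Omega^2)^{1/2}/\omega$. Therefore
$$\bar a|L(j\omega)|<\tfrac12,\qquad|\omega|\ge\omega_*\triangleq\phi\Omega/2. \tag{20}$$

To show admissibility, fix $a\in(0,\bar a]$ and consider $s+a\Delta(s)G(s)$. For $\Delta=1$, it has no zero in the closed right half-plane, because $\operatorname{Re}G>0$ there by (16). For every $\Delta$ in Definition 3.1, it has no zero on the imaginary axis:

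- At $\omega=0$, we have $G(0)>0$.
- For $0<|\omega|\le\omega_*$, (19) gives $|\arg L|<\pi-\phi$, while $|\arg\Delta|\le\phi$.
- For $|\omega|\ge\omega_*$, (20) applies.

Its zeros in the closed right half-plane lie in a bounded set independent of $\Delta$. By the argument principle, their number stays zero as $\psi$ or $h$ moves away from zero. Thus the design is admissible.

To bound the error, let $\dot\xi=-\xi+v$ with $\xi(0)=0$. Since every $\lambda_i\ge1$,
$$\operatorname{Re}G(j\omega)=\sum_{i=0}^k\frac{g_i/\lambda_i}{1+\omega^2/\lambda_i^2}\ge\frac{G(0)}{1+\omega^2}.$$
By (3), $\frac\Lambda2\frac d{dt}\|\tilde W\|^2=-vy$. For $t$ in the interval of existence, Parseval's identity applied to $v$ truncated at time $t$ gives
$$\frac\Lambda2\|W\|^2\ge\int_0^tvy\ge G(0)\int_0^tv\xi=G(0)\Bigl(\frac12\xi^2(t)+\int_0^t\xi^2\Bigr). \tag{21}$$
Furthermore, (6) implies
$$\frac d{dt}(z-B\xi)=A_{\rm r}(z-B\xi)+(A_{\rm r}+I)B\xi .$$
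As $A_{\rm r}$ is Hurwitz, $\|z(t)\|\le C\sup|\xi|\le CG(0)^{-1/2}$. Since $G(0)=g\Omega^\alpha$, this is the bound in (18).

Finally, write $y=\sum_ig_i\xi_i$, where $\dot\xi_i=-\lambda_i\xi_i+v$ and $\xi_i(0)=0$. The function $\Lambda\|\tilde W\|^2+\sum_ig_i\xi_i^2$ has derivative $-2\sum_ig_i\lambda_i\xi_i^2$, so $\hat W$ and $y$ are bounded. Then $e=By/(g\lambda_k)$, the filter states, and $x=x_{\rm r_i}+z$ are bounded, and the solution is global. By (21), $\xi\in\mathcal L_2$, and $\dot\xi$ is bounded. Hence $\xi\to0$, and therefore $z\to0$. $\square$

Combining the two theorems gives the main result.

*Theorem 6.2.* Under Assumption 3.1, the following statements hold for $0<\tau\le\mathrm e^{-1}$.

(i) $\mathcal E_\infty(\tau)\asymp\tau^{1-\phi/\pi}$.

(ii) For every $k\ge1$,
$$C^{-1}\mathrm e^{-\frac\pi2k\cot\phi}\,\tau^{1/2}\le\mathcal E_k(\tau)\le C\tau^{1/2}.$$

(iii) For every $k\ge1$, with $D\triangleq\ell\,\mathrm e^{-\pi^2k/\ell}$,
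$$C^{-1}D-C\le\ln\frac{\mathcal E_k(\tau)}{\mathcal E_\infty(\tau)}\le CD+C. \tag{22}$$
In particular, if $k$ depends on $\tau$, then $\mathcal E_k(\tau)/\mathcal E_\infty(\tau)$ stays bounded as $\tau\to0$ if and only if $k\ge\pi^{-2}\ell\ln\ell-O(\ell)$.

(iv) The infimum of $E$ over admissible tunings of the architecture of [1] is of exact order $\tau^{1/2}$.

*Proof.* Statement (i) follows from (14) and from (18) with $k\to\infty$. Statement (ii) follows from the same bounds, since $\alpha_-\ge0$ and $\alpha_+(\nu)\le\pi\nu\cot\phi$.

For (iii), (7) gives $2\theta/\pi-\alpha_\pm(\nu)\asymp\mathrm e^{-\pi^2\nu}$ uniformly in $\nu\ge0$. Since $\ell\ge1$, replacing $k$ by $k+n+1$ changes $D$ by a bounded factor. Taking logarithms in (14) and (18), and using (i), yields (22). The last assertion is the condition that $D$ be bounded.

The lower bound in (iv) is (ii) with $k=n$. For the upper bound, let $A_{\rm r}^{\rm T}P+PA_{\rm r}=-I$ and $H(s)\triangleq B^{\rm T}P(sI-A_{\rm r})^{-1}B$. The Lyapunov equation gives $\operatorname{Re}H>0$ on the closed right half-plane. For the filter of [1], (5) becomes
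$$G(s)=\frac\gamma{\kappa+\eta}\bigl[\eta H(s)+\kappa H(s+\kappa+\eta)\bigr].$$
Choose $\eta>0$ to be a small constant and $\kappa$ to be a large constant multiple of $\Omega$. The bracket is then uniformly bounded on the imaginary axis. For $|\omega|\le\Omega$, it is close enough to $B^{\rm T}PB$ that $|\arg G(j\omega)|<\theta$. If $\gamma$ is a small constant multiple of $\kappa\Omega$, then (20) holds too, and the admissibility argument of Theorem 6.1 applies. For $e(0)=0$, [1, Theorem 5.1] states that $E\le C\gamma^{-1/2}(1+\kappa^{1/2})$. This is at most $C\tau^{1/2}$. $\square$

*Remark 6.1.* Under these margins, neither a sharper analysis nor a different tuning can improve the exponent obtained from [1]. By (ii) and (18), a number of filter states proportional to $\ln(1/\tau)$ is necessary and sufficient for an exponent strictly larger than $1/2$.

## 7 Extensions to Margins at the Plant Input

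Margins are often specified at the actuator, where the loop also contains the nonadaptive feedback. At a trim point, define
$$K_0\triangleq K+W^{\rm T}\sigma'(\bar x),\qquad S(s)\triangleq1-K_0(sI-A_{\rm r})^{-1}B\Lambda .$$
Thus $S$ is the input sensitivity with the weights frozen at $W$.

Break the linearized loop at $u$ and inject an increment $u_1$. By (2), $v=\Lambda(u_1+K_0z)=\Lambda S^{-1}u_1$. The controller returns the increment $-K_0z-\|\sigma(\bar x)\|^2Lv$. The loop transfer function is therefore
$$L_{\rm in}=S^{-1}(1+aL)-1 .$$
We call a design *input-admissible* if $L_{\rm in}$ has margins $(\phi,\tau)$ for every trim point and every pair in $\mathcal U$.

*Theorem 7.1.* Under Assumption 3.1, the following statements hold for all sufficiently small $\tau$.

(i) Every input-admissible design of order $k$ satisfies $E\ge C^{-1}\tau^{1-\phi/\pi}$ and $E\ge C_k^{-1}\tau^{1/2}$.

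(ii) Let $\bar S$ be the supremum of $|S(j\omega)|$ over frequencies, trim points, and $\mathcal U$. If $2\bar S\sin(\phi/2)<1$, which requires $\phi<\pi/3$, then some input-admissible design satisfies $E\le C\tau^{1-\phi/\pi}$.

*Proof.* For $\Delta$ as in Definition 3.1, put $\beta\triangleq1+(1-\Delta)(S-1)$. Then
$$S(1+\Delta L_{\rm in})=\beta+\Delta aL=(1-\Delta)S+\Delta(1+aL). \tag{23}$$
Since $S-1=O(1/|s|)$ uniformly, there are constants $C_1$ and $\omega_1$ such that, for $\operatorname{Re}s\ge0$ and $|s|\ge\omega_1$,
$$S\ne0,\qquad|\beta-1|<\tfrac12,\qquad|\arg\beta|\le C_1/|s|\le\phi/2. \tag{24}$$

To show (i), consider the nominal pair. Then $S$ does not depend on the trim point, and $a$ fills an interval $[0,a_1]$ with $a_1>0$. For $\operatorname{Re}s>\omega_1$, the margins require $-aL\ne\Delta^{-1}\beta$.

As $\Delta$ runs through the phase shifts, $\Delta^{-1}\beta$ has modulus below two. By continuity, its argument covers $[-\phi+C_1/|s|,\ \phi-C_1/|s|]$. Arguing as in Lemma 4.2, we find that $M\triangleq2+a_1L$ has no zero or pole in $\operatorname{Re}s>\omega_1$ and satisfies
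$$|\arg M(s)|<\pi-\phi+C_1/|s|\le\pi-\phi/2 . \tag{25}$$

Let $b\triangleq\omega_1+1$ and take $\Omega\ge b$. For $s=\Omega+b+j\omega$ with $|\omega|\ge4\pi\Omega$, the quantity $\Delta^{-1}\beta$ takes every argument as $\Delta$ runs through the delays, and its modulus stays below $2\mathrm e^2$. Hence $|M(s)|\le C$. The gradient estimate used in Lemma 4.2 extends this bound to the whole line.

Now apply (9) to $s\mapsto M(s+b+j\omega_0)$. By (25),
$$\ln|M(b+1+j\omega_0)|\le C+\Bigl(2-\frac{2\phi}\pi\Bigr)\ell+\frac{C_1}\pi\int_{-\infty}^\infty\frac{|\omega|\,d\omega}{|b+j(\omega+\omega_0)|\,(1+\omega^2)} .$$
The integral is bounded uniformly in $\omega_0$ by the Cauchy–Schwarz inequality. Applying instead Lemma 4.1, with $\phi/2$ in place of $\phi$, gives $|M(b+1+j\omega_0)|\le C_k\Omega$. Lemma 5.1 turns these two estimates into (i).

To show (ii), let $p\ge1$ be a constant to be chosen. Construct (15) for the delay $p\tau$, with $k=\lceil\ln^2(p\tau)\rceil$. For small $\tau$, we have $\delta\le1$ and $\alpha\ge\alpha_-(1)$. Using $\operatorname{sech}(\ln\omega-t)\ge\mathrm e^{-|\ln\omega|-|t|}$ gives
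$$\sum_{i<0}J_i\ge\frac12\min\{\omega,\omega^{-1}\}\frac{\mathrm e^{\alpha\delta}-1}{\mathrm e^\delta-1}\ge\frac\alpha4\min\{\omega,\omega^{-1}\}.$$
Also, $\sum_{i\ge0}J_i\le\arctan\omega\le\omega$. Using the second bound for $\omega\le\theta/2$ and the first otherwise, we obtain from (19) that $\theta-\vartheta\ge c_0/(1+\omega)$, where $c_0>0$ depends only on $\phi$.

Replace $G(s)$ by $pG(s/p)$ and realize it as in (17). Its poles still have modulus at least one, so (21) applies. With our choice of $k$, it gives $E\le C_p\tau^{1-\phi/\pi}$. The rescaled loop satisfies (20), and its lag obeys
$$0<\vartheta(\omega)\le\min\Bigl\{\frac\omega p,\ \theta-\frac{c_0}{1+\omega/p}\Bigr\},\qquad0<\omega\le\Omega .$$

Choose $\omega_2\ge\omega_1$ with $2C_1/\omega_2<c_0$. Then choose $p\ge\omega_2$ with $\cos(\omega_2/p)>2\bar S\sin(\phi/2)$. For small $\tau$ we have $\omega_2\le\omega_*$, and (23) does not vanish at $s=j\omega$:

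- For $0<\omega\le\omega_2$, we have $|1+aL|\ge\cos\vartheta>2\bar S\sin(\phi/2)\ge|(1-\Delta)S|$.
- For $\omega_2\le\omega\le\omega_*$, we have $\beta\ne0$ and $\arg(-L)=\pi/2-\vartheta>\phi+C_1/\omega\ge|\arg(\Delta^{-1}\beta)|$.
- For $\omega\ge\omega_*$, we have $|aL|<\frac12<|\beta|$.

Negative frequencies follow by conjugation. At $s=0$, (23) has a simple pole if $a>0$, and it is nonzero if $a=0$ because $|(1-\Delta)S|<1$. It tends to one at infinity in the closed right half-plane, uniformly in $\Delta$, and it equals $1+aL$ for $\Delta=1$. The argument principle, applied as in Theorem 6.1, excludes zeros in that half-plane. Since $S$ is analytic there, the design is input-admissible. $\square$

## 8 Illustrative Example

Consider the wing rock model of [1] with its time-varying disturbance and the corresponding bias term removed. The basis is
$$\sigma_{\rm p}(x)=\bigl[x_1,\ x_2,\ |x_1|x_2,\ |x_2|x_2,\ x_1^3\bigr]^{\rm T},$$
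the nominal gain is $K=[2,2,1]$, and the trim points are $\bar x=[c,0,-2c]^{\rm T}$. This basis is locally Lipschitz and differentiable at each trim point. For the parameters of [1], $\Lambda=0.75$ and the coefficient of $x_1$ is $0.5$, so that $W^{\rm T}\sigma'(0)\bar x=2c/3$. Assumption 3.1 therefore holds whenever $\mathcal U$ contains these parameters.

For $\phi=45^\circ$, the optimal exponent is $3/4$. At $\tau=10^{-3}$, formula (18) gives the following values.

| Filter states $k$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| Exponent $\frac12(1+\alpha_-(k/\ell))$ | 0.611 | 0.701 | 0.737 | 0.750 |

At this delay, three states recover most of the improvement in the exponent of the upper bound. These numbers are evaluations of (7), not simulations, and we have not optimized the multiplicative constants.

For the nominal pair, $S(s)=s^3/(s^3+2s^2+2s+1)$, so $|S(j\omega)|^2=\omega^6/(1+\omega^6)\le1$. Since $2\sin22.5^\circ<1$, the condition of Theorem 7.1(ii) holds when $\mathcal U$ is a sufficiently small neighborhood of that pair.

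## 9 Conclusion

For single-input systems with nondegenerate matched uncertainty and no bias term, we found the best order of transient error that a linear modification of the reference system can give the gradient update law. With phase margin $\phi$ and time-delay margin $\tau$ in the adaptation loop at all trim points, this order is $\tau^{1-\phi/\pi}$. Filters of fixed order, including the frequency-limited filter of [1], are limited to $\tau^{1/2}$, and the number of states needed to close the gap is determined to leading order. Multi-input systems and bases with a bias term are not covered by these results.
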